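\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\ind}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathcal R}
\newcommand{\ts}{\theta^\star}
\newcommand{\Os}{O_{\!*}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Optimal regret and efficiency of assumed density filtering\\ in binary regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

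\begin{document}
\maketitle

\begin{abstract}
Assumed density filtering (ADF) learns online by replacing the posterior, after each observation, with the Gaussian law that has the same mean and covariance. Opper argued in 1998 that this recursion is asymptotically as efficient as exact Bayes, provided that it converges. Known rates for recursions of this type assume convergence or enforce it by truncation, mini-batches or a warm start. We analyze the unmodified recursion for logistic and probit regression with i.i.d., possibly misspecified data and sub-Gaussian covariates. Our general theorem gives a nonasymptotic contraction rate $\varepsilon_t$. It also shows that the expected log-loss regret exceeds the usual bound for exact Bayes by $O(\sum_t\varepsilon_t^3)$, with a constant that does not depend on the dimension. Two regimes are worked out. With $d$ parameters, the regret after $T$ rounds is at most $\frac d2\log(1+T/d)+O(d)$, which is minimax up to the $O(d)$ term. In this regime ADF is asymptotically efficient, and it has a Bernstein--von Mises limit when $d^2\log^4T=o(T)$. For Sobolev-type priors of smoothness greater than one, ADF loses on average only a bounded number of nats to the Bayes-optimal predictor, uniformly in $d$ and $T$. For the logistic link, the results also hold for the extended Kalman filter and for one-step natural-gradient variational inference.
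\end{abstract}

\section{Introduction}\label{sec:intro}

Assumed density filtering is a standard way to carry out Bayesian learning in one pass over the data. The learner holds a Gaussian law on the parameter. When an observation arrives, it applies Bayes' rule, keeps the first two moments of the result, and discards the observation. In a generalized linear model with $d$ parameters, this takes $O(d^2)$ operations. \citet{opper1998} proposed the method as a general online learning algorithm. It underlies expectation propagation \citep{minka2001} and online Gaussian process classification \citep{csato2002}, and factorized versions are used for skill rating \citep{herbrich2006}.

Exact Bayes has log-loss regret $\frac d2\log T+O(1)$ in regular models \citep{clarke1990}, and its posterior mean is asymptotically efficient. \citet{opper1998} argued that ADF is equally efficient. His argument linearizes the recursion around a fixed point that it is assumed to approach. It leaves open whether the recursion gets there, and how much loss it incurs on the way.

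The difficulty is that ADF never revisits an observation. Each one contributes curvature evaluated near the current mean, however wrong that mean is, and this can fail in two directions. If the mean is large, the recorded curvature may be exponentially small, so the step sizes need not decay. If the recorded curvature is too large, the filter becomes confident in a wrong value. The first problem led \citet{bercu2020} to truncate the curvature in the closely related stochastic Newton recursion, whose convergence without truncation they left open. The second makes the regret of ADF linear on some deterministic sequences (Proposition~\ref{prop:ordered}), so a worst-case regret analysis cannot succeed.

We therefore ask whether ADF, started from the prior and run without safeguards on i.i.d.\ data, converges and attains the regret and efficiency of exact Bayes. We prove that it does for logistic and probit regression. The model may be misspecified, and the constants do not depend on the dimension. The Gaussian law contracts at an explicit rate $\varepsilon_t$ determined by the prior and the target. Projecting onto the Gaussian family costs $O(\varepsilon_t^3)$ in round $t$, one order less than the $O(\varepsilon_t^2)$ cost of learning.

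The proof treats the two failures separately. First, an energy inequality, valid on every data sequence, bounds the total size of the filter's wrong-signed margins. If the classes overlap, this forces the mean to be bounded in at least half of the rounds, and so the precision matrix grows linearly. Second, the squared Mahalanobis distance to the target can have positive drift, but the risk of the mean then falls at a matching relative rate. The product of this distance with an exponential of the excess risk is therefore a supermartingale, up to terms of the size of the Bayes regret.

\subsection{Related work}

\paragraph{Assumed density filtering.}
\citet{solla1998} compute learning curves of online Bayesian perceptrons by methods of statistical physics. \citet{chen2020} use stochastic approximation to prove consistency of several approximate Bayesian updates, including moment-matching schemes. \citet{dehaene2018} study the large-data limit of expectation propagation, which does revisit observations. To our knowledge, no contraction rate or logarithmic regret bound was known for ADF in logistic or probit regression.

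\paragraph{Kalman and stochastic Newton recursions.}
\citet{bercu2020} prove convergence and asymptotic normality for their truncated recursion. \citet{devilmarest2021} bound the cumulative risk of the extended Kalman filter once it stays near the optimum. For logistic regression they verify this premise for a truncated variant. Our results apply to the untruncated filter from the first round.

\paragraph{Sequential variational inference.}
\citet{lambert2022} and \citet{jones2024} develop recursive Gaussian variational updates, and \citet{cherief2019} prove regret bounds for several other online variational algorithms. The results closest to our Theorem~\ref{thm:efficiency} are the online Bernstein--von Mises theorems of \citet{lee2026a}, who use growing mini-batches, and of \citet{lee2026b}, who treat the one-pass regime with a warm start. We need neither device, and we also bound the loss along the whole path.

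\paragraph{Online logistic regression.}
Logarithmic regret on arbitrary sequences is attained by exact Bayesian mixtures \citep{kakade2004,seeger2008,foster2018} and by efficient methods that deliberately understate the curvature \citep{hazan2007,jezequel2020}. Those results need no stochastic assumption and depend better on the norm of the comparator than ours do. They do not apply to ADF, and the bounds for the efficient methods do not have the leading term $\frac d2\log T$.

\subsection{Contributions and organization}

Section~\ref{sec:main} states contraction and regret theorems for a class of Gaussian filters defined by three scalar inequalities. Section~\ref{sec:filters} shows that the class contains ADF, the extended Kalman filter and a natural-gradient filter. Section~\ref{sec:param} derives minimax regret, efficiency and a Bernstein--von Mises theorem in parametric models of growing dimension. Section~\ref{sec:sobolev} treats priors with decaying spectrum, and Section~\ref{sec:conclusion} discusses limitations. All proofs are in the appendices.

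\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|u\|_M^2:=u^\top Mu$, and $\|\xi\|_{L^p}:=(\E\|\xi\|^p)^{1/p}$. The positive and negative parts of $a\in\R$ are $a_+:=\max(a,0)$ and $a_-:=\max(-a,0)$. The logistic function is $\sigma$. The standard normal distribution function and density are $\Phi$ and $\varphi$. Positive constants $c,C,C_0,C_1$ depend only on the number $K$ and the functions $g,\tau$ introduced in Section~\ref{sec:main}, and $C_p$ may also depend on $p$. In particular, none of them depends on $d$, $t$ or $T$. The values of $c$, $C$ and $C_p$ may change from line to line.

\section{Main results}\label{sec:main}

\subsection{Statistical setup}

Let $(X_t,Y_t)_{t\ge1}$ be i.i.d.\ copies of $(X,Y)\in\R^d\times\{-1,1\}$, and put $Z:=YX$ and $Z_t:=Y_tX_t$. The working model gives the label $y$ probability $F(y\,\theta^\top x)$, where $F$ is $\sigma$ or $\Phi$. It need not be correct. The loss and the risk are
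\[
\ell(z):=-\log F(z),\qquad L(\theta):=\E\,\ell(\theta^\top Z).
\]
Fix a number $K\ge1$.

\begin{assumption}[Design and overlap]\label{ass:data}
We have $\E XX^\top=I$. For every unit vector $u$,
\[
\|u^\top X\|_{L^p}\le K\sqrt p\quad\text{for all }p\ge1,
\qquad\text{and}\qquad
\Pr(u^\top Z\le-1/K)\ge1/K .
\]
\end{assumption}

\begin{assumption}[Prior distribution]\label{ass:prior}
The prior is $Q_0=\N(0,\Sigma_0)$, with $\Sigma_0\succ0$ and $\tr\Sigma_0\le K$.
\end{assumption}

The algorithms below are equivariant under invertible linear changes of the covariates. Thus $\E XX^\top=I$ is only a choice of coordinates, which the learner need not know. In general coordinates, Assumption~\ref{ass:prior} bounds $\E X^\top\Sigma_0X$, the prior variance of the linear predictor. The overlap condition says that the classes are not linearly separable. It holds in every well-specified model with a parameter of bounded norm. It implies that $L$ has a unique minimizer $\ts$ and that $H:=\nabla^2L(\ts)$ satisfies $cI\preceq H\preceq I$. These facts are proved in Lemma~\ref{lem:risk}.

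\subsection{Gaussian filters}

A \emph{Gaussian filter} is specified by two functions $g,\tau:\R\times[0,\infty)\to\R$. It maintains $Q_t=\N(m_t,\Sigma_t)$, with precision $P_t:=\Sigma_t^{-1}$. In round $t$ it computes
\[
\mu_t:=m_{t-1}^\top Z_t,\qquad v_t:=Z_t^\top\Sigma_{t-1}Z_t,\qquad g_t:=g(\mu_t,v_t),\qquad \tau_t:=\tau(\mu_t,v_t),
\]
and updates
\begin{equation}\label{eq:filter}
m_t=m_{t-1}+g_t\Sigma_{t-1}Z_t,\qquad P_t=P_{t-1}+\tau_tZ_tZ_t^\top .
\end{equation}
Before seeing $Y_t$, it predicts with the mixture of the model over $Q_{t-1}$. Its log loss is therefore $f(\mu_t,v_t)$, where
\[
f(\mu,v):=-\log\int F(\mu+\sqrt v\,x)\varphi(x)\,dx .
\]
Its \emph{expected regret} is
\[
\Reg_T:=\E\sum_{t=1}^T\bigl\{f(\mu_t,v_t)-\ell(Z_t^\top\ts)\bigr\}.
\]

\begin{assumption}[Admissible filter]\label{ass:filter}
The functions $g$ and $\tau$ are continuous, and there is $A>0$ such that, at every $(\mu,v)$,
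\begin{gather}
0<\tau\le1,\qquad |g|\le A(1+|\mu|),\label{eq:F1}\\
|g+\ell'(\mu)|+|\tau-\ell''(\mu)|\le A(1+|\mu|)\,v,\label{eq:F2}\\
2g\mu+g^2v+\tau(\mu+gv)^2\le A(1+v)^2-\mu_- .\label{eq:F3}
\end{gather}
\end{assumption}

Condition \eqref{eq:F2} says that the update is close to a Newton step when $v$ is small. The left side of \eqref{eq:F3} is the increment of the energy $\|m_t\|_{P_t}^2$. So \eqref{eq:F3} says that a confident mistake lowers the energy, and that no observation raises it by much.

\subsection{Main theorems}

Define
\begin{equation}\label{eq:eps}
\Gamma_t:=1+\min_\theta\bigl\{t\|\theta-\ts\|^2+\|\theta\|_{P_0}^2\bigr\}+\log\det(I+t\Sigma_0),
\qquad \varepsilon_t^2:=\Gamma_t/t .
\end{equation}
The minimum measures how well the prior covers the target. The determinant measures the effective dimension of the prior.

\begin{theorem}[Contraction from the prior]\label{thm:contraction}
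Under Assumptions~\ref{ass:data}--\ref{ass:filter}, for all $p\ge1$ and $t\ge1$,
\[
\bigl\|\,\|m_t-\ts\|^2+\tr\Sigma_t\,\bigr\|_{L^p}\le C_p\,\varepsilon_t^2 .
\]
\end{theorem}

\begin{theorem}[Predictive regret]\label{thm:regret}
Under Assumptions~\ref{ass:data}--\ref{ass:filter}, for all $T\ge1$,
\begin{equation}\label{eq:regret}
\Reg_T\le\min_\theta\Bigl\{T\bigl(L(\theta)-L(\ts)\bigr)+\tfrac12\|\theta\|_{P_0}^2\Bigr\}
+\tfrac12\log\det(I+T\Sigma_0H)+C\sum_{t=1}^T\varepsilon_t^3 .
\end{equation}
\end{theorem}

The first two terms have the form and the constants of the usual regret bound for exact Bayes \citep{kakade2004,seeger2008}, with the Hessian at the target in place of a uniform bound on the curvature. The next theorem compares the filter with the actual loss of the best possible predictor, on average over the parameter. A \emph{sequential predictor} is any rule $\widehat p_t$ that maps $X_t$ and the past to a distribution for $Y_t$.

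\begin{theorem}[Comparison with the Bayes-optimal predictor]\label{thm:bayes}
Let $X$ satisfy the two moment conditions of Assumption~\ref{ass:data}, and let Assumptions~\ref{ass:prior} and~\ref{ass:filter} hold. Draw $\theta$, independently of the covariates, from $Q_0$ conditioned on $\|\theta\|^2\le2\tr\Sigma_0$. Generate the labels from the model with parameter $\theta$. Then every sequential predictor satisfies
\begin{equation}\label{eq:bayes}
\E\sum_{t=1}^Tf(\mu_t,v_t)-\E\sum_{t=1}^T\log\frac1{\widehat p_t(Y_t)}
\le C\sum_{t=1}^T\Bigl(\frac{1+\log\det(I+t\Sigma_0)}t\Bigr)^{3/2}.
\end{equation}
\end{theorem}

This applies in particular to exact Bayes, with either the original or the conditioned prior. The conditioning event has probability at least $1/2$, and serves only to make the overlap constant uniform in $\theta$.

\section{Moment-matching, Kalman and natural-gradient filters}\label{sec:filters}

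\subsection{Assumed density filtering}

\begin{algorithm}[ADF]\label{alg:adf}
Start from $Q_0$. After observing $(X_t,Y_t)$, let $Q_t$ be the Gaussian law with the mean and covariance of the probability measure proportional to $F(\theta^\top Z_t)\,Q_{t-1}(d\theta)$.
\end{algorithm}

The normalizing constant of this measure is $e^{-f(\mu_t,v_t)}$. Put $g:=-\partial_\mu f$ and $h:=\partial_\mu^2f$. Differentiating the normalizing constant with respect to $m_{t-1}$ gives the familiar formulas \citep{opper1998,minka2001}
\[
m_t=m_{t-1}+g_t\Sigma_{t-1}Z_t,\qquad
\Sigma_t=\Sigma_{t-1}-h(\mu_t,v_t)\,\Sigma_{t-1}Z_tZ_t^\top\Sigma_{t-1}.
\]
By the Sherman--Morrison formula, this is \eqref{eq:filter} with $\tau=h/(1-vh)$. The update is explicit for the probit link, and requires one-dimensional integrals for the logistic link.

\begin{theorem}[Admissibility of ADF]\label{thm:adf}
For both links, Algorithm~\ref{alg:adf} satisfies Assumption~\ref{ass:filter}. Moreover,
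\begin{equation}\label{eq:fexp}
\Bigl|f(\mu,v)-\ell(\mu)-\frac v2\bigl\{\ell''(\mu)-\ell'(\mu)^2\bigr\}\Bigr|\le C(1+|\mu|)^2v^2 .
\end{equation}
\end{theorem}

\subsection{Kalman and natural-gradient filters}

\begin{algorithm}[Kalman and natural-gradient filters]\label{alg:ekf}
Fix $\iota\in\{0,1\}$ and start from $Q_0$. In round $t$, with $\E_S$ denoting expectation over $S\sim\N(\mu_t,\iota v_t)$, set
\[
P_t=P_{t-1}+\E_S[\ell''(S)]\,Z_tZ_t^\top,\qquad m_t=m_{t-1}-\E_S[\ell'(S)]\,\Sigma_tZ_t .
\]
\end{algorithm}

For the logistic link, $\iota=0$ gives the extended Kalman filter, which is the untruncated stochastic Newton recursion. The choice $\iota=1$ gives the explicit variational update of \citet{lambert2022} and \citet{jones2024}.

\begin{theorem}[Admissibility of Algorithm~\ref{alg:ekf}]\label{thm:ekf}
For the logistic link and $\iota\in\{0,1\}$, Algorithm~\ref{alg:ekf} is a Gaussian filter that satisfies Assumption~\ref{ass:filter}.
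\end{theorem}

\section{Parametric models of growing dimension}\label{sec:param}

We first apply the general theorems to a prior that spreads its variance evenly over all directions. Throughout this section, the filter satisfies Assumption~\ref{ass:filter}.

\begin{assumption}[Well-conditioned prior]\label{ass:flat}
We have $(Kd)^{-1}I\preceq\Sigma_0\preceq(K/d)I$.
\end{assumption}

\subsection{Minimax regret}

\begin{theorem}[Regret with the sharp constant]\label{thm:param}
Under Assumptions~\ref{ass:data} and~\ref{ass:flat}, for all $d,T\ge1$,
\[
\Reg_T\le\frac d2\log\Bigl(1+\frac Td\Bigr)+Cd .
\]
Conversely, for the same law of $X$ and every sequential predictor, some well-specified model with $\|\ts\|\le1$ gives that predictor expected regret at least $\frac d2\log(1+T/d)-Cd$.
\end{theorem}

ADF is thus minimax up to a bounded number of nats per parameter, at every horizon. The coefficient $d/2$ in the upper bound survives misspecification, which is not true of plug-in maximum likelihood prediction \citep{grunwald2005}.

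\subsection{Efficiency and Gaussian limit}

Define the scores and the efficient linear statistic by
\[
\xi_s:=-\ell'(Z_s^\top\ts)Z_s,\qquad \widehat\theta_t:=\ts+(tH)^{-1}\sum_{s=1}^t\xi_s .
\]

\begin{theorem}[Efficiency and Bernstein--von Mises limit]\label{thm:efficiency}
Let Assumptions~\ref{ass:data} and~\ref{ass:flat} hold. For $t\ge d$ and $p\ge1$, with $\Lambda_t:=\log(et/d)$,
\begin{gather*}
\|m_t-\ts\|_{L^p}+\|P_t/t-H\|_{L^p}\le C_p\sqrt{d/t},\qquad
\|m_t-\widehat\theta_t\|_{L^p}\le C_p\,\frac{d\Lambda_t^2}t,\\
\E\,\KL\bigl(Q_t\,\|\,\N(\widehat\theta_t,(tH)^{-1})\bigr)\le C\,\frac{d^2\Lambda_t^4}t .
\end{gather*}
For a fixed distribution and prior, $m_t\to\ts$ and $P_t/t\to H$ almost surely, and $\sqrt t(m_t-\ts)$ converges in law to $\N(0,H^{-1}\E[\xi_1\xi_1^\top]H^{-1})$.
\end{theorem}

In a well-specified model, the limiting covariance is the inverse Fisher information. The law $\N(\widehat\theta_t,(tH)^{-1})$ is the classical Gaussian limit of the exact posterior \citep{kleijn2012}.

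\begin{remark}
For a fixed distribution, $K$ may be taken as large as needed. By Lemma~\ref{lem:risk}(iv), the last assertion therefore holds for every centered nondegenerate Gaussian prior and every sub-Gaussian $X$, provided that $\Pr(u^\top Z<0)>0$ for all $u\ne0$. The latter condition is necessary for $L$ to have a unique minimizer, since otherwise $L$ is nonincreasing along some direction. This proves the efficiency predicted by \citet{opper1998} for these two models. It also proves convergence of the untruncated recursion of \citet{bercu2020}.
\end{remark}

\subsection{Ordered data}

Exact Bayes has logarithmic regret against a fixed parameter on every bounded sequence \citep{kakade2004}. Gaussian filters do not, so some assumption on the order of the data is needed.

\begin{proposition}[Linear regret on ordered data]\label{prop:ordered}
Take the logistic link, $d=1$, $X_t\equiv1$, any $\Sigma_0>0$, and $\theta=\log10^4$. There are label sequences of arbitrarily large length $T$ on which
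$\sum_{t\le T}\{f(\mu_t,v_t)-\ell(\theta Y_t)\}\ge T/500$.
\end{proposition}

\section{Priors with decaying spectrum}\label{sec:sobolev}

We now allow $d$ to be arbitrarily larger than $T$. The next assumption describes, for example, an isotropic prior combined with Gaussian covariates whose covariance has a power-law spectrum, after whitening. In this section the constants may also depend on $\beta$.

\begin{assumption}[Sobolev-type prior]\label{ass:sobolev}
For some $\beta>0$, we have $\Sigma_0=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $K^{-1}\le j^{1+2\beta}\lambda_j\le K$.
\end{assumption}

\begin{theorem}[Nonparametric regret]\label{thm:sobolev}
Let Assumptions~\ref{ass:filter} and~\ref{ass:sobolev} hold.
\begin{enumerate}
\item[(i)] If Assumption~\ref{ass:data} holds and $\sum_jj^{2\beta}(\ts_j)^2\le K$, then
\[
\E\bigl[\|m_T-\ts\|^2+\tr\Sigma_T\bigr]\le CT^{-2\beta/(1+2\beta)},\qquad \Reg_T\le CT^{1/(1+2\beta)} .
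\]
\item[(ii)] In the setting of Theorem~\ref{thm:bayes}, the left side of \eqref{eq:bayes} is at most $C$ if $\beta>1$, at most $C\log(eT)$ if $\beta=1$, and at most $CT^{(1-\beta)/(1+2\beta)}$ if $\beta<1$.
\end{enumerate}
\end{theorem}

Part (i) gives the classical nonparametric rates without logarithmic factors. Part (ii) shows that the total cost of moment matching is of smaller order than this regret bound for every $\beta$.

\section{Conclusion}\label{sec:conclusion}

On i.i.d.\ data with overlapping classes, ADF for logistic and probit regression needs no truncation, projection or warm start. It contracts from the first round, its regret has the sharp leading constant in parametric models, and its output is asymptotically efficient.

Several questions remain. Our constants are free of the dimension but grow very quickly with $K$, so the bounds say little about nearly separable data or very diffuse priors. The sub-Gaussian condition does not generally hold uniformly for kernel eigenfunctions, so Theorem~\ref{thm:sobolev} does not cover Gaussian process classification in general. The energy inequality uses the full covariance matrix, and factorized filters need a different argument. Finally, Opper's heuristic concerns general smooth likelihoods, whereas we have treated the two standard binary models.

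\appendix

\section{Proofs for Section~\ref{sec:main}}

\subsection{Conventions and supporting lemmas}

Let $\E_t$ denote conditional expectation given the first $t$ observations. For a deterministic $a>0$, we write $\xi=\Os(a)$ if $\|\xi\|_{L^p}\le C_pa$ for every $p\ge1$. By the inequalities of Minkowski, H\"older and Jensen, such bounds can be added, multiplied, and passed through conditional expectations. We use two further rules.

First, Burkholder's inequality for martingale differences $\zeta_s$ in a Hilbert space \citep{burkholder1988}, followed by Minkowski's inequality, gives
\begin{equation}\label{eq:burk}
\Bigl\|\sum_s\zeta_s\Bigr\|_{L^p}\le C_p\Bigl(\sum_s\|\zeta_s\|_{L^p}^2\Bigr)^{1/2},\qquad p\ge2 .
\end{equation}
Second, if a vector $u$ and a matrix $M\succeq0$ are determined by the first $t-1$ observations, then
\begin{equation}\label{eq:rule}
u^\top Z_t=\|u\|\,\Os(1),\qquad Z_t^\top MZ_t=\tr(M)\,\Os(1).
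\end{equation}
The first relation is Assumption~\ref{ass:data}, applied conditionally. The second follows by diagonalizing $M$ and using the conditional Minkowski inequality.

Put $\kappa:=1/K$, $D(u):=L(u)-L(\ts)$ and $\rho_t:=\tr\{(P_0+tI)^{-1}\}$. The function $t\mapsto\rho_t$ is decreasing and is the derivative of $\log\det(I+t\Sigma_0)$. Hence
\begin{equation}\label{eq:rho}
\rho_t\le K,\qquad \sum_{s=1}^t\rho_s\le\Gamma_t,\qquad \rho_t\le\varepsilon_t^2 .
\end{equation}
The function $t\mapsto\Gamma_t$ is nondecreasing and concave, with $\Gamma_0=1$. So $\varepsilon_t$ is nonincreasing, and $\varepsilon_{t-1}\le\sqrt2\,\varepsilon_t$ for $t\ge2$. Also $1\le\varepsilon_1\le C$, by Lemma~\ref{lem:risk}(i) below.

\begin{lemma}[The two links]\label{lem:link}
For both links, $0<\ell''\le1$, $|\ell'''|\le C$, $|\ell'(z)|\le1+|z|$ and $\ell(z)\ge z_-/2$. For the probit link, let $\lambda:=-\ell'=\varphi/\Phi$ and $a(z):=z+\lambda(z)$. Then $\ell''=\lambda a$, and $0<a(z)<1$ for $z\le0$.
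\end{lemma}

\begin{proof}
For the logistic link, $\ell'(z)=-\sigma(-z)$ and $\ell''(z)=\sigma(z)\sigma(-z)\le1/4$. All higher derivatives are polynomials in $\sigma(z)$, hence bounded.

For the probit link, differentiation gives $\ell''=\lambda a$. Let $S$ be $\N(z,1)$ conditioned to be positive. From $\Phi(z)=\varphi(z)\int_0^\infty e^{zs-s^2/2}ds$ we obtain
\[
a(z)=\E S>0,\qquad \ell''(z)=1-\Var S,\qquad \ell'''(z)=-\E(S-\E S)^3 .
\]
Thus $0<\ell''<1$ and $\Var S<1$. A log-concave variable satisfies $\E|S-\E S|^3\le C(\Var S)^{3/2}$, so $\ell'''$ is bounded. Moreover $a'=\Var S>0$ and $a(0)=\sqrt{2/\pi}<1$.

In both cases $\ell\ge0$ and $-1\le\ell'(0)\le-1/2$. The bounds on $\ell'$ and $\ell$ follow from $0<\ell''\le1$.
\end{proof}

\begin{lemma}[Geometry of the risk]\label{lem:risk}
Under Assumption~\ref{ass:data}:
\begin{enumerate}
\item[(i)] $L(u)\ge\kappa^2\|u\|/2$. Hence $L(u)\le L(0)$ implies $\|u\|\le C$, and $\|\ts\|\le C$.
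\item[(ii)] $\nabla^2L\preceq I$ and $\|\nabla^2L(u)-\nabla^2L(u')\|\le C\|u-u'\|$. For each $R$ there is $c_R>0$, depending only on $R$ and $K$, such that $\nabla^2L(u)\succeq c_RI$ for $\|u\|\le R$.
\end{enumerate}
The overlap condition holds, for a suitable constant, in each of the following cases:
\begin{enumerate}
\item[(iii)] $X$ satisfies the two moment conditions and the labels follow the model with $\|\theta\|\le B$. The constant depends only on $K$ and $B$, and $\ts=\theta$.
\item[(iv)] $\Pr(u^\top Z<0)>0$ for all $u\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $L(u)\ge\frac12\E(u^\top Z)_-\ge\kappa^2\|u\|/2$ and $L(0)=\log2$.

(ii) For a unit vector $w$, we have $w^\top\nabla^2L(u)w=\E[\ell''(u^\top Z)(w^\top Z)^2]$. The first two claims follow from Lemma~\ref{lem:link} and the moment bounds. Let $M:=R\sqrt{2/\kappa}$. By overlap and Chebyshev's inequality, the event $\{|w^\top Z|\ge\kappa,\ |u^\top Z|\le M\}$ has probability at least $\kappa/2$. So we may take $c_R=\frac12\kappa^3\min_{|z|\le M}\ell''(z)$. Together with (i), this shows that $\ts$ exists and is unique.

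(iii) For a unit vector $u$, the Paley--Zygmund inequality gives $\Pr(|u^\top X|\ge1/2)\ge\eta:=9/(256K^4)$. With $M:=B\sqrt{2/\eta}$, the event $\{|u^\top X|\ge1/2,\ |\theta^\top X|\le M\}$ has probability at least $\eta/2$. On it, each label has conditional probability at least $F(-M)$. Hence $\Pr(u^\top Z\le-1/2)\ge F(-M)\eta/2$. Gibbs' inequality gives $\ts=\theta$.

(iv) The sets $\{u:\Pr(u^\top Z<-1/n)>1/n\}$ are open by Fatou's lemma. They increase with $n$ and cover the unit sphere, so by compactness one of them contains it.
\end{proof}

\subsection{Linear growth of the precision}

The first step below is a variant of the norm argument for the perceptron \citep{novikoff1962}. The second combines a small-ball bound \citep{koltchinskii2015} with the PAC-Bayesian smoothing used by \citet{oliveira2016}.

\begin{lemma}[A priori bounds]\label{lem:apriori}
Under Assumptions~\ref{ass:data}--\ref{ass:filter}, there is a constant $R\ge\|\ts\|$, depending only on $K$, $g$ and $\tau$, such that for all $t\ge1$,
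\begin{gather*}
\Sigma_{t-1}=\Os(1/t),\qquad \tr\Sigma_{t-1}=\Os(\rho_t),\qquad \|m_{t-1}\|_{P_{t-1}}^2=\Os(t),\\
m_{t-1}=\Os(1),\qquad \ind\{\|m_{t-1}\|>R\}=\Os(t^{-2}).
\end{gather*}
Consequently $\mu_t=\Os(1)$, $g_t=\Os(1)$ and $v_t=\Os(\rho_t)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the mean is bounded in half of the rounds.}
Let $\bar v_s:=Z_s^\top\Sigma_0Z_s$. Then $v_s\le\bar v_s$, because $P_{s-1}\succeq P_0$. By \eqref{eq:filter},
\[
\|m_s\|_{P_s}^2-\|m_{s-1}\|_{P_{s-1}}^2=2g_s\mu_s+g_s^2v_s+\tau_s(\mu_s+g_sv_s)^2 .
\]
Summing, and using \eqref{eq:F3} and $m_0=0$, gives
\begin{equation}\label{eq:energy}
\|m_t\|_{P_t}^2+\sum_{s\le t}(\mu_s)_-\le A\sum_{s\le t}(1+\bar v_s)^2 .
\end{equation}
The summands on the right are i.i.d.\ and $\Os(1)$. This proves $\|m_t\|^2_{P_t}=\Os(t)$. By \eqref{eq:burk} and Markov's inequality, there is also a constant $C_1$ such that the right side is at most $C_1t$ on an event $\mathcal E_1$ with $\Pr(\mathcal E_1^c)\le C_pt^{-p}$ for every $p$.

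Put $r:=4C_1/\kappa^2$ and
\[
B_s:=\ind\{\|m_{s-1}\|>r\},\qquad J_s:=B_s\ind\{\mu_s\le-\kappa r\}.
\]
Overlap gives $\E_{s-1}J_s\ge\kappa B_s$. By Azuma's inequality, $\sum_{s\le t}J_s\ge\kappa\sum_{s\le t}B_s-\kappa t/4$ on an event $\mathcal E_2$ of probability at least $1-e^{-\kappa^2t/32}$. On $\mathcal E_1$, \eqref{eq:energy} gives $\sum_{s\le t}J_s\le C_1t/(\kappa r)=\kappa t/4$. Therefore
\begin{equation}\label{eq:half}
\sum_{s\le t}(1-B_s)\ge t/2\qquad\text{on }\mathcal E_1\cap\mathcal E_2 .
\end{equation}

\emph{Step 2: these rounds supply curvature in every direction.}
Choose a constant $M$ with $r^2/M^2+K/M\le\kappa/2$, and let $w_s:=\ind\{|\mu_s|\le M,\ \bar v_s\le M\}$. Since $\tau$ is continuous and positive, $\tau_s\ge cw_s$. If $B_s=0$, Markov's inequality gives $\E_{s-1}(1-w_s)\le\kappa/2$. For $x\in\R^d$ define $I_s(x):=w_s\ind\{|x^\top Z_s|\ge\kappa\}$. By overlap,
\[
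\E_{s-1}I_s(x)\ge\frac\kappa2(1-B_s)\ind\{\|x\|\ge1\}.
\]
A variable $I\in\{0,1\}$ satisfies $\E e^{-I}\le e^{-\E I/2}$. Conditioning successively gives $\E e^{G(x)}\le1$, where
\[
G(x):=\sum_{s\le t}\Bigl\{\frac\kappa4(1-B_s)\ind\{\|x\|\ge1\}-I_s(x)\Bigr\}.
\]
Let $\gamma:=\kappa^3/(64M)$ and $\nu_u:=\N(u,\gamma\Sigma_0)$. By Fubini's theorem and Markov's inequality, $\int e^G\,d\nu_0\le e^{\kappa t/32}$ on an event $\mathcal E_3$ of probability at least $1-e^{-\kappa t/32}$. On $\mathcal E_3$, the Donsker--Varadhan inequality gives, simultaneously for all $u$,
\[
\int G\,d\nu_u\le\KL(\nu_u\|\nu_0)+\log\int e^G\,d\nu_0\le\frac{\|u\|_{P_0}^2}{2\gamma}+\frac{\kappa t}{32}.
\]
Let $\|u\|=1$. Then $\nu_u(\|x\|\ge1)\ge\nu_u(u^\top x\ge1)=1/2$. By Markov's inequality,
\[
\int I_s\,d\nu_u\le\frac{w_s\{(u^\top Z_s)^2+\gamma\bar v_s\}}{\kappa^2}\le\frac{w_s(u^\top Z_s)^2}{\kappa^2}+\frac\kappa{64}.
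\]
On $\mathcal E:=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, these bounds and \eqref{eq:half} give
\[
\frac{\|u\|_{P_0}^2}{2\gamma}+\frac1{\kappa^2}\sum_{s\le t}w_s(u^\top Z_s)^2\ge\frac{\kappa t}{16}-\frac{\kappa t}{32}-\frac{\kappa t}{64}=\frac{\kappa t}{64}.
\]
The left side is at most $Cu^\top P_tu$. Hence $P_t\succeq ctI$ on $\mathcal E$, and $\Pr(\mathcal E^c)\le C_pt^{-p}$ for every $p$.

\emph{Step 3: moments.}
For $t\ge0$, let $N_t$ be the least number such that $P_0+(t+1)I\preceq N_tP_t$. Since $I\preceq KP_0\preceq KP_t$, we always have $N_t\le1+K(t+1)$. For $t\ge1$ we have $N_t\le C$ on $\mathcal E$. Thus $N_t=\Os(1)$, and $\Sigma_{t-1}\preceq N_{t-1}(P_0+tI)^{-1}$ gives the two bounds on $\Sigma_{t-1}$.

Next, $\|m_t\|^2\le\|\Sigma_t\|\,\|m_t\|_{P_t}^2$. The right side is $\Os(1)$, and on $\mathcal E$ it is at most a constant $R^2$, which we enlarge so that $R\ge\|\ts\|$. This proves the bounds on the mean. The last assertion follows from \eqref{eq:rule} and \eqref{eq:F1}.
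\end{proof}

\subsection{Proof of Theorem~\ref{thm:contraction}}

For a deterministic $\theta$, write $W_t:=\|m_t-\theta\|_{P_t}^2$ and $\delta_t:=(m_{t-1}-\theta)^\top Z_t$. By \eqref{eq:filter},
\begin{equation}\label{eq:dW}
\Delta W_t:=W_t-W_{t-1}=2g_t\delta_t+g_t^2v_t+\tau_t(\delta_t+g_tv_t)^2 .
\end{equation}

\begin{proof}
Fix $T$ and put $\Gamma:=\Gamma_T$. Let $\theta:=T(P_0+TI)^{-1}\ts$ be the minimizer in \eqref{eq:eps}, and let $b:=\|\theta-\ts\|$. Then $\|\theta\|\le C$, $b\le C$, and $Tb^2+\|\theta\|_{P_0}^2\le\Gamma$. It suffices to prove
\begin{equation}\label{eq:goal}
W_T=\Os(\Gamma).
\end{equation}
Indeed, Lemma~\ref{lem:apriori} and \eqref{eq:rho} then give
\[
\|m_T-\ts\|^2+\tr\Sigma_T\le2\|\Sigma_T\|W_T+2b^2+\tr\Sigma_T=\Os(\varepsilon_T^2).
\]

Lemma~\ref{lem:apriori} already yields the crude bound
\begin{equation}\label{eq:crude}
W_t\le2\|m_t\|_{P_t}^2+2\|\theta\|_{P_0}^2+2\sum_{s\le t}(\theta^\top Z_s)^2=\Os(t+\Gamma).
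\end{equation}
This proves \eqref{eq:goal} when $T\le t_0:=\lceil\Gamma\rceil$. Otherwise consider $t_0<t\le T$, and abbreviate $m:=m_{t-1}$, $\Sigma:=\Sigma_{t-1}$ and $W:=W_{t-1}$. By \eqref{eq:crude}, $W=\Os(t)$, and so $W\|\Sigma\|=\Os(1)$.

\emph{Step 1: drift of $W_t$.}
We have $\delta_t=\|m-\theta\|\Os(1)=\Os(1)$. By \eqref{eq:dW}, \eqref{eq:F2} and Lemma~\ref{lem:apriori},
\begin{equation}\label{eq:dW2}
\Delta W_t=-2\ell'(\mu_t)\delta_t+\ell''(\mu_t)\delta_t^2+\Os(\rho_t).
\end{equation}
The first two terms have conditional mean
\[
2\nabla L(m)^\top(\theta-m)+\|\theta-m\|^2_{\nabla^2L(m)}\le2D(\theta)-2D(m)+C\|m-\theta\|^3,
\]
by Taylor's formula at $m$ and Lemma~\ref{lem:risk}(ii). The same lemma gives $D(\theta)\le b^2/2$, and $\|m-\ts\|^2\le CD(m)$ if $\|m\|\le R$. So for $\|m\|\le R$, the right side is at most
\[
-2D(m)+CD(m)^{3/2}+Cb^2\le C_0D(m)^2+Cb^2
\]
for a constant $C_0$, by the arithmetic--geometric mean inequality. The event $\{\|m\|>R\}$ contributes $\Os(1)\ind\{\|m\|>R\}=\Os(t^{-2})$. Therefore
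\begin{equation}\label{eq:driftW}
\E_{t-1}\Delta W_t\le C_0D(m)^2\ind\{\|m\|\le R\}+\Os(b^2+\rho_t+t^{-2}).
\end{equation}

\emph{Step 2: a weight that cancels this drift.}
On the ball of radius $R$ we have $D\le2R^2$. Choose a nondecreasing $C^2$ function $\psi:[0,\infty)\to[1,\infty)$ that equals $e^{2C_0x}$ on $[0,2R^2]$ and is constant on $[2R^2+1,\infty)$. Let $\Psi:=\psi\circ D$. Since $0\preceq\nabla^2L\preceq I$, we have $\|\nabla L\|^2\le2D$. Hence $\Psi$, $\|\nabla\Psi\|$ and $\|\nabla^2\Psi\|$ are bounded by $C$.

Put $\Delta\Psi_t:=\Psi(m_t)-\Psi(m)$. Taylor's formula gives
\[
\bigl|\Delta\Psi_t-g_t\nabla\Psi(m)^\top\Sigma Z_t\bigr|\le Cg_t^2\|\Sigma Z_t\|^2\le Cg_t^2\|\Sigma\|v_t .
\]
By \eqref{eq:rule}, $\nabla\Psi(m)^\top\Sigma Z_t=\|\Sigma\|\Os(1)$. Also $g_t=-\ell'(\mu_t)+\Os(\rho_t)$ and $\E_{t-1}[\ell'(\mu_t)Z_t]=\nabla L(m)$. It follows that
\begin{equation}\label{eq:dPsi}
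\Delta\Psi_t=\|\Sigma\|\Os(1),\qquad
\E_{t-1}\Delta\Psi_t=-\psi'(D(m))\,\|\nabla L(m)\|_\Sigma^2+\Os(\rho_t/t).
\end{equation}
By the Cauchy--Schwarz inequality and convexity of $L$,
\[
W\|\nabla L(m)\|_\Sigma^2\ge\{\nabla L(m)^\top(m-\theta)\}^2\ge\{D(m)-D(\theta)\}_+^2\ge\tfrac12D(m)^2-D(\theta)^2 .
\]
Since $W=\Os(t)$ and $D(\theta)^2\le Cb^2$, we obtain
\begin{equation}\label{eq:driftPsi}
W\,\E_{t-1}\Delta\Psi_t\le-\tfrac12\psi'(D(m))D(m)^2+\Os(b^2+\rho_t).
\end{equation}

Now let $U_t:=W_t\Psi(m_t)$, so that $W_t\le U_t\le CW_t$. Its increment is
\[
\Delta U_t=\Psi(m)\Delta W_t+W\Delta\Psi_t+\Delta W_t\Delta\Psi_t .
\]
The last term is $\|\Sigma\|\Os(1)=\Os(\rho_t)$, because $\|\Sigma\|\le\tr\Sigma$. We have $\psi'\ge0$ everywhere, and $\psi'(D(m))=2C_0\Psi(m)$ when $\|m\|\le R$. Hence the two terms in $D(m)^2$ that come from \eqref{eq:driftW} and \eqref{eq:driftPsi} have a nonpositive sum, and
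\begin{equation}\label{eq:driftU}
\E_{t-1}\Delta U_t\le\Os(b^2+\rho_t+t^{-2}).
\end{equation}

\emph{Step 3: fluctuations.}
By \eqref{eq:dW2} and $\|m-\theta\|^2\le W\|\Sigma\|$, we have $\Delta W_t=(W\|\Sigma\|)^{1/2}\Os(1)+\Os(\rho_t)$. By \eqref{eq:dPsi} and $W\|\Sigma\|=\Os(1)$, we have $W\Delta\Psi_t=(W\|\Sigma\|)^{1/2}\Os(1)$. Since $\|\Sigma\|=\Os(\rho_t)$,
\[
\Delta U_t=(W\rho_t)^{1/2}\Os(1)+\Os(\rho_t).
\]
Fix $p\ge2$ and let $\omega:=\max_{t_0\le t\le T}\|W_t\|_{L^p}$, which is finite by \eqref{eq:crude}. As $\|W^{1/2}\|_{L^{2p}}^2=\|W\|_{L^p}\le\omega$, H\"older's inequality gives $\|\Delta U_t\|_{L^p}^2\le C_p(\omega+1)\rho_t$. Now write
\[
0\le W_t\le U_t=U_{t_0}+\sum_{s=t_0+1}^t\E_{s-1}\Delta U_s+\sum_{s=t_0+1}^t(\Delta U_s-\E_{s-1}\Delta U_s).
\]
Apply \eqref{eq:crude} to the first term, \eqref{eq:driftU} to the second, and \eqref{eq:burk} to the third. Since $Tb^2\le\Gamma$, $\sum_{s\le T}\rho_s\le\Gamma$ and $\Gamma\ge1$, we obtain
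\[
\omega\le C_p\Gamma+C_p\sqrt{(\omega+1)\Gamma}.
\]
Hence $\omega\le C_p\Gamma$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

Let $q_t$ be the density of $Q_t$, and define
\[
e_t(\theta):=f(\mu_t,v_t)-\ell(\theta^\top Z_t)-\log\frac{q_t(\theta)}{q_{t-1}(\theta)} .
\]
This is the log density ratio between the exact Bayes update of $Q_{t-1}$ and its replacement $Q_t$. Ratios of this kind also appear in the corrections to expectation propagation of \citet{paquet2009}. Summation gives the identity
\begin{equation}\label{eq:telescope}
\sum_{t=1}^T\{f(\mu_t,v_t)-\ell(\theta^\top Z_t)\}=\log\frac{q_T(\theta)}{q_0(\theta)}+\sum_{t=1}^Te_t(\theta).
\end{equation}

\begin{lemma}[The projection error is cubic]\label{lem:cubic}
If $\theta$ is deterministic and $\|\theta-\ts\|\le C\varepsilon_t$, then $\delta_t=\Os(\varepsilon_t)$ and $e_t(\theta)=\Os(\varepsilon_t^3)$.
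\end{lemma}

\begin{proof}
We have $m_{t-1}-\ts=\Os(\varepsilon_t)$, by Theorem~\ref{thm:contraction} for $t\ge2$ and by $\varepsilon_1\ge1$ for $t=1$. Hence $\delta_t=\Os(\varepsilon_t)$. By Lemma~\ref{lem:apriori} and \eqref{eq:rho}, $v_t=\Os(\varepsilon_t^2)$ and $\mu_t=\Os(1)$. The matrix determinant lemma gives
\[
\log\frac{q_t(\theta)}{q_{t-1}(\theta)}=\tfrac12\log(1+\tau_tv_t)-\tfrac12\Delta W_t .
\]
Evaluate $\ell'$ and $\ell''$ at $\mu_t$. By \eqref{eq:dW} and \eqref{eq:F2}, the right side equals
\[
\tfrac12\ell''v_t+\ell'\delta_t-\tfrac12(\ell')^2v_t-\tfrac12\ell''\delta_t^2+\Os(\varepsilon_t^3).
\]
Since $\theta^\top Z_t=\mu_t-\delta_t$, Taylor's formula and \eqref{eq:fexp} show that $f(\mu_t,v_t)-\ell(\theta^\top Z_t)$ has the same expansion. Note that \eqref{eq:fexp} is a property of the link, proved directly in Appendix~\ref{app:filters}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
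Let $\theta$ be the minimizer in \eqref{eq:regret}. Comparison with $0$ gives $L(\theta)\le L(0)$, so $\|\theta\|\le C$. Since $D(u)\le\frac12\|u-\ts\|^2$, comparison with the minimizer in \eqref{eq:eps} gives $TD(\theta)\le\Gamma_T/2$. Lemma~\ref{lem:risk}(ii) then yields $\|\theta-\ts\|\le C\varepsilon_T\le C\varepsilon_t$ for all $t\le T$. We have
\[
\log\frac{q_T(\theta)}{q_0(\theta)}\le\tfrac12\|\theta\|_{P_0}^2+\tfrac12\log\det(\Sigma_0P_T).
\]
Take expectations in \eqref{eq:telescope}, and use Lemma~\ref{lem:cubic} and the concavity of $\log\det$. This gives
\[
\Reg_T\le TD(\theta)+\tfrac12\|\theta\|_{P_0}^2+\tfrac12\log\det(\Sigma_0\,\E P_T)+C\sum_{t\le T}\varepsilon_t^3 .
\]

It remains to bound the determinant. By \eqref{eq:F2} and Lemma~\ref{lem:cubic} with $\ts$ as the comparator, $\tau_t-\ell''(Z_t^\top\ts)=\Os(\varepsilon_t)$. Testing against unit vectors gives $\E[\tau_tZ_tZ_t^\top]\preceq H+C\varepsilon_tI$. As $H\succeq cI$, it follows that
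\[
\E P_T\preceq P_0+(T+T')H,\qquad T':=C\sum_{t\le T}\varepsilon_t .
\]
The function $s\mapsto\log\det(I+s\Sigma_0H)$ is concave. Its derivative at $T$ is $\tr\{H(P_0+TH)^{-1}\}\le C\rho_T\le C\varepsilon_T^2$. Hence
\[
\log\det(\Sigma_0\,\E P_T)\le\log\det(I+T\Sigma_0H)+CT'\varepsilon_T^2 .
\]
Finally, $T'\varepsilon_T^2\le C\sum_{t\le T}\varepsilon_t^3$, because $\varepsilon_t$ is nonincreasing.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bayes}}

\begin{proof}
By Markov's inequality, the conditioning event has probability at least $1/2$. So the density of $\theta$ is at most $2q_0$. Let $p_\theta:=\prod_{t\le T}F(\theta^\top Z_t)$ and $\widehat p:=\prod_{t\le T}\widehat p_t(Y_t)$. By \eqref{eq:telescope}, the left side of \eqref{eq:bayes} equals
\[
\E\log\frac{\widehat p\;q_T(\theta)}{p_\theta\,q_0(\theta)}+\sum_{t=1}^T\E\,e_t(\theta).
\]
Given the covariates, the ratio inside the logarithm has expectation at most $2\sum_{y_1,\dots,y_T}\widehat p\int q_T(\theta)\,d\theta=2$. By Jensen's inequality, the first term is at most $\log2$.

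Conditionally on $\theta$, Lemma~\ref{lem:risk}(iii) shows that Assumption~\ref{ass:data} holds with a constant depending only on $K$, and that $\ts=\theta$. Lemma~\ref{lem:cubic} therefore gives $\E\,e_t(\theta)\le C\,\E\varepsilon_t^3$, where $\varepsilon_t$ now depends on $\theta$. The minimum in \eqref{eq:eps} equals $t\,\theta^\top(I+t\Sigma_0)^{-1}\theta$. Under $Q_0$, this is a weighted sum of $\chi^2_1$ variables with nonnegative weights of total $t\rho_t\le\log\det(I+t\Sigma_0)$. By Minkowski's inequality and the bound on the density of $\theta$,
\[
\E\varepsilon_t^3\le C\bigl\{(1+\log\det(I+t\Sigma_0))/t\bigr\}^{3/2}.
\]
The term $\log2$ is absorbed by the summand with $t=1$.
\end{proof}

\section{Proofs for Section~\ref{sec:filters}}\label{app:filters}

Throughout this appendix, $E$ denotes the left side of \eqref{eq:F3}.

\begin{lemma}[Logistic averages]\label{lem:logistic}
Take the logistic link, and let $S$ have mean $x$ and variance at most $v$. Then
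\[
x\,\E\sigma(-S)\le1-x_-+\sqrt v,\qquad x^2\,\E\ell''(S)\le2+v,
\]
and $|\E\ell'(S)-\ell'(x)|+|\E\ell''(S)-\ell''(x)|\le Cv$.
\end{lemma}

\begin{proof}
For every $s$ we have $s\sigma(-s)=-s_-+|s|\sigma(-|s|)\le1-s_-$. Thus
\[
x\,\E\sigma(-S)\le\E[S\sigma(-S)]+\E|S-x|\le1-\E S_-+\sqrt v,
\]
and $\E S_-\ge x_-$. The second bound follows from $x^2\le2S^2+2(S-x)^2$, together with $s^2\ell''(s)\le s^2e^{-|s|}\le1$ and $\ell''\le1/4$. The third follows from Taylor's formula at $x$, whose linear term has mean zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adf}}

\begin{proof}
\emph{Probit link.}
Put $w:=\sqrt{1+v}$ and $z:=\mu/w$. Then $f(\mu,v)=\ell(z)$. With $\lambda=\lambda(z)$, $a=a(z)$ and $k:=\ell''(z)\in(0,1)$ as in Lemma~\ref{lem:link},
\[
g=\frac\lambda w,\qquad h=\frac k{1+v},\qquad \tau=\frac k{1+v(1-k)}\in(0,k].
\]
This gives continuity and \eqref{eq:F1}. We have $1-1/w\le v/2$, $|z-\mu|\le|\mu|v/2$ and $|\tau-k|\le v$. Since $\ell'$ and $\ell''$ are Lipschitz, \eqref{eq:F2} follows.

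For \eqref{eq:F3}, note that $g\mu=\lambda z$ and $\mu+gv=(z+va)/w$. Suppose that $\mu\le0$. Using $\tau\le1$, $\lambda=a-z$ and $0<a<1$,
\[
E\le2\lambda z+\frac{v\lambda^2+(z+va)^2}{1+v}=2az-z^2+va^2\le v-\frac{\mu^2}{1+v}\le v+\frac{1+v}4-|\mu| .
\]
Suppose that $\mu>0$. Then $0<\mu+gv\le wa$, $\tau\le\lambda a$ and $\lambda\le2\varphi(z)$. Hence
\[
E\le2\lambda z+\lambda^2+(1+v)\lambda a^3\le C(1+v).
\]

\emph{Logistic link.}
Let $v>0$, and let $S$ have density proportional to $e^{-V}$, where $V(s):=\ell(s)+(s-\mu)^2/(2v)$. The mean of $S$ is $\mu':=\mu+gv$ and its variance is $v':=v(1-vh)$, so $\tau=1/v'-1/v$. Differentiating under the integral in the definition of $f$ gives
\[
g=\E\sigma(-S)\in(0,1),\qquad h=\E\ell''(S)-\Var\ell'(S).
\]
The inequality of \citet{brascamp1976} states that $\Var S\le\E[1/V''(S)]$ when $V''>0$. It gives $v'<v$, so $h>0$ and $\tau>0$. Integration by parts and the Cauchy--Schwarz inequality give
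\[
1=\{\E[(S-\mu')V'(S)]\}^2\le v'\,\E V'(S)^2=v'\,\E V''(S).
\]
Hence $\tau\le\E\ell''(S)\le1/4$, and \eqref{eq:F1} holds.

Next, $|\mu'-\mu|\le v$, $\Var\ell'(S)\le v/16$ and $0\le\tau-h=\tau hv\le v/16$. Together with the last bound of Lemma~\ref{lem:logistic} at $x=\mu'$, these prove \eqref{eq:F2}. They also give continuity at $v=0$, where $g=-\ell'$ and $\tau=\ell''$. Finally, Lemma~\ref{lem:logistic} gives
\[
E=2g\mu'-g^2v+\tau\mu'^2\le2\{1-(\mu')_-+\sqrt v\}+2+v .
\]
Since $(\mu')_-\ge\mu_--v$, this proves \eqref{eq:F3} for $v>0$, and hence for $v=0$ by continuity.

\emph{Expansion of $f$.}
For both links, $e^{-f}$ solves the heat equation $\partial_ve^{-f}=\frac12\partial_\mu^2e^{-f}$, so $\partial_vf=(h-g^2)/2$. Since $h=\tau/(1+\tau v)$, conditions \eqref{eq:F1} and \eqref{eq:F2} imply
\[
|h-\ell''(\mu)|+|g^2-\ell'(\mu)^2|\le C(1+|\mu|)^2v .
\]
Integrating in $v$ from $f(\mu,0)=\ell(\mu)$ proves \eqref{eq:fexp}.
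\end{proof}

\subsection{Proof of Theorem~\ref{thm:ekf}}

\begin{proof}
Let $S\sim\N(\mu,\iota v)$ and $\bar g:=\E\sigma(-S)\in(0,1)$. Since $\Sigma_tZ_t=\Sigma_{t-1}Z_t/(1+\tau_tv_t)$, the algorithm is the Gaussian filter with
\[
\tau=\E\ell''(S)\in(0,1/4],\qquad g=\frac{\bar g}{1+\tau v}=\bar g-g\tau v .
\]
Continuity and \eqref{eq:F1} are clear, and \eqref{eq:F2} follows from Lemma~\ref{lem:logistic} with $x=\mu$. The same lemma gives $\tau\mu^2\le2+v$, and so $2\tau|\mu|\le\tau+\tau\mu^2\le3+v$. Therefore
\begin{align*}
E&\le2\bar g\mu+2\tau|\mu|v+v+2\tau\mu^2+2\tau v^2\\
&\le2(1-\mu_-+\sqrt v)+(3+v)v+v+2(2+v)+v^2/2,
\end{align*}
which proves \eqref{eq:F3}.
\end{proof}

\section{Proofs for Sections~\ref{sec:param} and~\ref{sec:sobolev}}

Assumption~\ref{ass:flat} implies Assumption~\ref{ass:prior}. It also gives $\|\ts\|_{P_0}^2\le Cd$ and $\log\det(I+t\Sigma_0)\le d\log(1+Kt/d)$. So $\varepsilon_t^2\le Cd\Lambda_t/t$ for $t\ge d$, while $\varepsilon_t\le C$ for all $t$. Hence, under Assumptions~\ref{ass:data} and~\ref{ass:flat},
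\begin{equation}\label{eq:sums}
\sum_{s\le t}\varepsilon_s^2\le Cd\Lambda_t^2\quad(t\ge d),\qquad \sum_{s\ge1}(\varepsilon_s^3+\varepsilon_s^4)\le Cd .
\end{equation}
We prove Theorem~\ref{thm:efficiency} first, since the lower bound of Theorem~\ref{thm:param} uses it.

\subsection{Proof of Theorem~\ref{thm:efficiency}}

\begin{proof}
\emph{The mean.}
Let $\delta_s:=(m_{s-1}-\ts)^\top Z_s$. By \eqref{eq:filter},
\[
P_s(m_s-\ts)=P_{s-1}(m_{s-1}-\ts)+\xi_s+r_sZ_s,\qquad
r_s:=g_s(1+\tau_sv_s)+\tau_s\delta_s+\ell'(\mu_s-\delta_s).
\]
We have $\delta_s=\Os(\varepsilon_s)$ and $v_s=\Os(\varepsilon_s^2)$. So \eqref{eq:F2} and Taylor's formula give $r_s=\Os(\varepsilon_s^2)$. By isotropy and the Cauchy--Schwarz inequality,
\[
\|\E_{s-1}[r_sZ_s]\|\le(\E_{s-1}r_s^2)^{1/2}=\Os(\varepsilon_s^2).
\]
By \eqref{eq:rule}, $Z_s=\Os(\sqrt d)$. Hence \eqref{eq:burk} and \eqref{eq:sums} show that the martingale part of $\sum_{s\le t}r_sZ_s$ is $\Os(d)$. Since also $\|P_0\ts\|\le Cd$,
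\begin{equation}\label{eq:linear}
P_t(m_t-\ts)=\sum_{s\le t}\xi_s+\Os(d\Lambda_t^2),\qquad t\ge d .
\end{equation}
The $\xi_s$ are independent, centered and $\Os(\sqrt d)$, so their sum is $\Os(\sqrt{dt})$. Moreover $d\Lambda_t^2\le C\sqrt{dt}$. Multiplying \eqref{eq:linear} by $\Sigma_t=\Os(1/t)$ gives $m_t-\ts=\Os(\sqrt{d/t})$. Combined with $m_{s-1}=\Os(1)$ for $s\le d$, this yields $\delta_s=\Os(\sqrt{d/s})$ for all $s\ge1$.

\emph{The precision.}
We have $\rho_s\le\min(K,d/s)\le\sqrt{Kd/s}$. So $\tau_s-\ell''(Z_s^\top\ts)=\Os(\sqrt{d/s})$ by \eqref{eq:F2}. Testing against unit vectors and using the Cauchy--Schwarz inequality,
\[
\bigl\|\E_{s-1}[\tau_sZ_sZ_s^\top]-H\bigr\|\le C\bigl(\E_{s-1}\{\tau_s-\ell''(Z_s^\top\ts)\}^2\bigr)^{1/2}=\Os(\sqrt{d/s}).
\]
Let $M_t:=\sum_{s\le t}(\tau_sZ_sZ_s^\top-\E_{s-1}[\tau_sZ_sZ_s^\top])$. For a unit vector $u$, the increments of $u^\top M_tu$ are conditionally centered and sub-exponential with parameter $C$, because $0<\tau_s\le1$. Bernstein's inequality, with the moment generating functions bounded conditionally, gives
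\[
\Pr\bigl\{|u^\top M_tu|\ge C(\sqrt{tx}+x)\bigr\}\le2e^{-x},\qquad x>0.
\]
The sphere has a $1/4$-net with at most $9^d$ points, and $\|M_t\|$ is at most twice the maximum of $|u^\top M_tu|$ over this net \citep[Chapter~4]{vershynin2018}. A union bound gives $M_t=\Os(\sqrt{dt})$ for $t\ge d$. Since $\|P_0\|\le Kd$, we conclude that $P_t=tH+\Os(\sqrt{dt})$.

It follows that $(P_t-tH)(m_t-\ts)=\Os(d)$. Substituting this in \eqref{eq:linear} and multiplying by $(tH)^{-1}$ gives $m_t-\widehat\theta_t=\Os(d\Lambda_t^2/t)$.

\emph{The divergence and the limits.}
Let $a_1,\dots,a_d$ be the eigenvalues of $tH^{1/2}\Sigma_tH^{1/2}$. Then $\max_ja_j=\Os(1)$ and $\max_j|1-1/a_j|=\Os(\sqrt{d/t})$. Using $a-1-\log a\le a(1-1/a)^2$,
\[
2\,\KL\bigl(Q_t\,\|\,\N(\widehat\theta_t,(tH)^{-1})\bigr)=t\|m_t-\widehat\theta_t\|_H^2+\sum_{j=1}^d(a_j-1-\log a_j)=\Os(d^2\Lambda_t^4/t).
\]
Almost sure convergence follows from the $L^4$ bounds and the Borel--Cantelli lemma. Asymptotic normality follows from the central limit theorem for $\widehat\theta_t$.
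\end{proof}

\subsection{Proof of Theorem~\ref{thm:param}}

\begin{proof}
For the upper bound, take $\theta=\ts$ in \eqref{eq:regret}. Using $H\preceq I$ and \eqref{eq:sums},
\[
\Reg_T\le Cd+\frac d2\log(1+KT/d)\le\frac d2\log(1+T/d)+Cd .
\]

The expected regret of any predictor is nonnegative in a well-specified model, so for the lower bound we may assume $T\ge d$. Draw $\theta$ uniformly from the unit ball. The average regret is minimized by the Bayes predictor for this prior. It is therefore at least the mutual information between $\theta$ and the data, which is the differential entropy of $\theta$ minus its conditional differential entropy.

The ball contains a cube of side $2/\sqrt d$, so the entropy of $\theta$ is at least $-\frac d2\log d$. Lemma~\ref{lem:risk}(iii) and Theorem~\ref{thm:efficiency} give $\E\|m_T-\theta\|^2\le Cd/T$. Gaussian laws maximize entropy under a second-moment constraint, so the conditional entropy is at most $\frac d2\log(2\pi eC/T)$. The average regret is thus at least $\frac d2\log(T/d)-Cd$. Since $1+T/d\le2T/d$, the claim follows.
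\end{proof}

\subsection{Proof of Proposition~\ref{prop:ordered}}

\begin{proof}
For fair-coin labels, $\ts=0$ and $H=1/4$. By Theorem~\ref{thm:efficiency}, there is an infinite label sequence along which $m_n\to0$ and $P_n/n\to1/4$. Put $N:=10^4$. Take the first $n$ labels of this sequence and append $Nn$ labels equal to $+1$.

During the appended rounds, $v_t=O(1/n)$. By \eqref{eq:F2}, $(m_{n+k},P_{n+k}/n)$ follows an Euler scheme with step $1/n$, up to a locally uniform error $O(n^{-2})$ per step, for the system
\[
x'=\sigma(-x)/y,\qquad y'=\sigma(x)\sigma(-x),\qquad (x(0),y(0))=(0,1/4).
\]
The vector field is bounded and Lipschitz on $\{y\ge1/8\}$. By Gronwall's inequality, the scheme converges to the solution uniformly on $[0,N]$.

Along the solution, $x\ge0$ and $d\log y/dx=\sigma(x)$, so $y=(1+e^x)/8$. Thus $y'=\sigma(x)/(8y)\ge1/(16y)$, which gives $y(N)\ge\sqrt{N/8}$. We also have $\ell(x)\ge\sigma(-x)\ge y'$. The loss of the filter in the appended rounds, divided by $n$, therefore tends to
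\[
\int_0^N\ell(x(s))\,ds\ge\sqrt{N/8}-1/4>35 .
\]
Its loss in the first $n$ rounds is nonnegative. The total loss of $\theta=\log N$ is at most $n\log(1+N)+Nn\log(1+1/N)<11n$. For large $n$ the regret exceeds $24n$, which is more than $(N+1)n/500$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sobolev}}

\begin{proof}
Assumption~\ref{ass:prior} holds after enlarging $K$ by a factor that depends on $\beta$. Put $J:=t^{1/(1+2\beta)}$. Then
\[
\log\det(I+t\Sigma_0)\le\sum_{j\ge1}\log\{1+K(J/j)^{1+2\beta}\}\le J\int_0^\infty\log(1+Kx^{-1-2\beta})\,dx=CJ .
\]
The right side of \eqref{eq:bayes} is thus at most $C\sum_{t\le T}t^{-3\beta/(1+2\beta)}$, which proves (ii).

For (i), the minimum in \eqref{eq:eps} equals
\[
\sum_j\frac{t(\ts_j)^2}{1+t\lambda_j}\le\sum_jj^{2\beta}(\ts_j)^2\min(tj^{-2\beta},Kj)\le K^2J .
\]
So $\Gamma_t\le CJ$, and Theorem~\ref{thm:contraction} gives the first bound. Since $\nabla^2L\preceq I$, the first two terms of \eqref{eq:regret} sum to at most $\Gamma_T/2$. The last term is at most $C\sum_{t\le T}\varepsilon_t^2\le CT^{1/(1+2\beta)}$.
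\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Bercu et~al.(2020)]{bercu2020}
B.~Bercu, A.~Godichon, and B.~Portier.
An efficient stochastic Newton algorithm for parameter estimation in logistic regressions.
\emph{SIAM Journal on Control and Optimization}, 58(1):348--367, 2020.

\bibitem[Brascamp and Lieb(1976)]{brascamp1976}
H.~J. Brascamp and E.~H. Lieb.
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
\emph{Journal of Functional Analysis}, 22(4):366--389, 1976.

\bibitem[Burkholder(1988)]{burkholder1988}
D.~L. Burkholder.
Sharp inequalities for martingales and stochastic integrals.
\emph{Ast\'erisque}, 157--158:75--94, 1988.

\bibitem[Chen and Ryzhov(2020)]{chen2020}
Y.~Chen and I.~O. Ryzhov.
Consistency analysis of sequential learning under approximate Bayesian inference.
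\emph{Operations Research}, 68(1):295--307, 2020.

\bibitem[Ch\'erief-Abdellatif et~al.(2019)]{cherief2019}
B.-E. Ch\'erief-Abdellatif, P.~Alquier, and M.~E. Khan.
A generalization bound for online variational inference.
In \emph{Asian Conference on Machine Learning}, 2019.

\bibitem[Clarke and Barron(1990)]{clarke1990}
B.~S. Clarke and A.~R. Barron.
Information-theoretic asymptotics of Bayes methods.
\emph{IEEE Transactions on Information Theory}, 36(3):453--471, 1990.

\bibitem[Csat\'o and Opper(2002)]{csato2002}
L.~Csat\'o and M.~Opper.
Sparse on-line Gaussian processes.
\emph{Neural Computation}, 14(3):641--668, 2002.

\bibitem[Dehaene and Barthelm\'e(2018)]{dehaene2018}
G.~Dehaene and S.~Barthelm\'e.
Expectation propagation in the large data limit.
\emph{Journal of the Royal Statistical Society, Series B}, 80(1):199--217, 2018.

\bibitem[de~Vilmarest and Wintenberger(2021)]{devilmarest2021}
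J.~de~Vilmarest and O.~Wintenberger.
Stochastic online optimization using Kalman recursion.
\emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Foster et~al.(2018)]{foster2018}
D.~J. Foster, S.~Kale, H.~Luo, M.~Mohri, and K.~Sridharan.
Logistic regression: The importance of being improper.
In \emph{Conference on Learning Theory}, 2018.

\bibitem[Gr\"unwald and de~Rooij(2005)]{grunwald2005}
P.~Gr\"unwald and S.~de~Rooij.
Asymptotic log-loss of prequential maximum likelihood codes.
In \emph{Conference on Learning Theory}, 2005.

\bibitem[Hazan et~al.(2007)]{hazan2007}
E.~Hazan, A.~Agarwal, and S.~Kale.
Logarithmic regret algorithms for online convex optimization.
\emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Herbrich et~al.(2006)]{herbrich2006}
R.~Herbrich, T.~Minka, and T.~Graepel.
TrueSkill: A Bayesian skill rating system.
In \emph{Advances in Neural Information Processing Systems 19}, 2006.

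\bibitem[J\'ez\'equel et~al.(2020)]{jezequel2020}
R.~J\'ez\'equel, P.~Gaillard, and A.~Rudi.
Efficient improper learning for online logistic regression.
In \emph{Conference on Learning Theory}, 2020.

\bibitem[Jones et~al.(2024)]{jones2024}
M.~Jones, P.~Chang, and K.~Murphy.
Bayesian online natural gradient (BONG).
In \emph{Advances in Neural Information Processing Systems 37}, 2024.

\bibitem[Kakade and Ng(2004)]{kakade2004}
S.~M. Kakade and A.~Y. Ng.
Online bounds for Bayesian algorithms.
In \emph{Advances in Neural Information Processing Systems 17}, 2004.

\bibitem[Kleijn and van~der Vaart(2012)]{kleijn2012}
B.~J.~K. Kleijn and A.~W. van~der Vaart.
The Bernstein--von Mises theorem under misspecification.
\emph{Electronic Journal of Statistics}, 6:354--381, 2012.

\bibitem[Koltchinskii and Mendelson(2015)]{koltchinskii2015}
V.~Koltchinskii and S.~Mendelson.
Bounding the smallest singular value of a random matrix without concentration.
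\emph{International Mathematics Research Notices}, 2015(23):12991--13008, 2015.

\bibitem[Lambert et~al.(2022)]{lambert2022}
M.~Lambert, S.~Bonnabel, and F.~Bach.
The recursive variational Gaussian approximation (R-VGA).
\emph{Statistics and Computing}, 32:10, 2022.

\bibitem[Lee et~al.(2026a)]{lee2026a}
J.~Lee, J.~Choi, and M.~Chae.
Online Bernstein--von Mises theorem.
\emph{Journal of Machine Learning Research}, 27(49):1--124, 2026a.

\bibitem[Lee et~al.(2026b)]{lee2026b}
J.~Lee, J.~Choi, D.~Kim, and M.~Chae.
Bayesian online learning in the one-pass regime: Frequentist validity and uncertainty quantification.
arXiv:2604.27442, 2026b.

\bibitem[Minka(2001)]{minka2001}
T.~P. Minka.
Expectation propagation for approximate Bayesian inference.
In \emph{Uncertainty in Artificial Intelligence}, 2001.

\bibitem[Novikoff(1962)]{novikoff1962}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons.
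In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[Oliveira(2016)]{oliveira2016}
R.~I. Oliveira.
The lower tail of random quadratic forms with applications to ordinary least squares.
\emph{Probability Theory and Related Fields}, 166:1175--1194, 2016.

\bibitem[Opper(1998)]{opper1998}
M.~Opper.
A Bayesian approach to on-line learning.
In D.~Saad, editor, \emph{On-line Learning in Neural Networks}. Cambridge University Press, 1998.

\bibitem[Paquet et~al.(2009)]{paquet2009}
U.~Paquet, O.~Winther, and M.~Opper.
Perturbation corrections in approximate inference: Mixture modelling applications.
\emph{Journal of Machine Learning Research}, 10:1263--1304, 2009.

\bibitem[Seeger et~al.(2008)]{seeger2008}
M.~W. Seeger, S.~M. Kakade, and D.~P. Foster.
Information consistency of nonparametric Gaussian process methods.
\emph{IEEE Transactions on Information Theory}, 54(5):2376--2382, 2008.

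\bibitem[Solla and Winther(1998)]{solla1998}
S.~A. Solla and O.~Winther.
Optimal perceptron learning: An on-line Bayesian approach.
In D.~Saad, editor, \emph{On-line Learning in Neural Networks}. Cambridge University Press, 1998.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
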